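\documentclass[oneside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\eps{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\med}{med}

\title{The Minimax Variance of Bounded Kernel Similarities\\ for Elliptical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how accurately a positive definite similarity can measure correlation in the worst case. The data are two vectors whose $n$ coordinate pairs are iid from a centered elliptical distribution with equal scales and correlation $\rho$. The similarity is an arbitrary positive definite kernel on $\R^n$ with values in $[-1,1]$. Accuracy is measured by the delta-method variance of the resulting estimate of $\rho$, computed from the mean and variance of the kernel, in units of $(1-\rho^2)^2/n$. For the generalized min-max (GMM) kernel analyzed by Li and Zhang, this quantity is unbounded over the elliptical family. If positive definiteness is not required, Tyler's estimator achieves the constant 2. We prove that for kernels the minimax value, over $\rho$ and the radial distribution, is exactly $\pi^2/4$. Positive definiteness thus costs a factor $\pi^2/8$ in sample size. The lower bound holds already within the $t$ family, and also among distributions with all moments finite, even if the kernel is designed for the radial distribution. It is matched, up to any $\eps>0$, by an explicit hashable kernel which needs no moments and allows unequal scales. We also show that at each fixed $t$-distribution no scale-invariant kernel is efficient for all $\rho$, and that the constant 2 can be approached if $\rho$ is confined to an interval $[0,\rho_0]$ with $\rho_0<1$.
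\end{abstract}

\section{Introduction}

A similarity between data vectors $x,y\in\R^n$ is often asked to do two jobs. It should estimate their correlation accurately, and it should be a positive definite kernel, so that it can be used in kernel methods and hashing. The cosine does both when the data are Gaussian. For heavy-tailed data, Li and Zhang~\cite{LZ} studied the generalized min-max (GMM) kernel of~\cite{Li},
\begin{align}\notag
g_n(x,y)=\frac{\sum_{i=1}^n[\min(x_{i+},y_{i+})+\min(x_{i-},y_{i-})]}{\sum_{i=1}^n[\max(x_{i+},y_{i+})+\max(x_{i-},y_{i-})]},
\end{align}
where $x_{i+}$ and $x_{i-}$ are the positive and negative parts of $x_i$. In their model, the pairs $(x_i,y_i)$ are iid copies of
\begin{align}\label{eqn_model}
(X,Y)^\top=AUT,\qquad AA^\top=\begin{pmatrix}1&\sigma\rho\\ \sigma\rho&\sigma^2\end{pmatrix},
\end{align}
with $U$ uniform on the unit circle and an independent radius $T>0$. They showed that GMM estimates $\rho$ at the rate $n^{-1/2}$ when $\sigma=1$ and $\E T^2<\infty$, whereas the cosine needs $\E T^4<\infty$. Their asymptotic variance is proportional to $\E T^2/(\E T)^2$, which can be arbitrarily large.

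In this paper we ask how far this guarantee can be improved by using \emph{any} other bounded kernel. Write the asymptotic variance of an estimate of $\rho$ as $v\,(1-\rho^2)^2/n$. Without the kernel constraint the answer is classical. Tyler's estimator has $v=2$ for all $\rho$ and $T$, and it minimizes the maximum asymptotic variance~\cite{Tyler}. We prove that, for $\sigma=1$ and with $v$ computed from the mean and variance of the kernel as in Section~\ref{sec_lower},
\begin{align}\label{eqn_main}
\inf_{\text{bounded kernels}}\ \ \sup_{T}\ \sup_{-1<\rho<1}\ v\ =\ \frac{\pi^2}{4}\ =\ 2.467\ldots
\end{align}
The lower bound assumes nothing about the form of the kernel. In particular, the kernel need not be a sum over coordinates, or a smooth functional of the empirical distribution, or invariant under any group. The bound covers GMM, Kendall's tau~\cite{JV}, correlations of transformed data, and the collision probability of every hashing scheme in the sense of~\cite{Charikar}.

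\vspace{0.1in}

The closest earlier work is by Archakov~\cite{Archakov}. Building on a result of Fisher~\cite{Fisher}, he estimates $\tanh^{-1}\rho$ by the average of $\log|(x_i+y_i)/(x_i-y_i)|$. He shows that this estimator has $v=\pi^2/4$ for all $T$, and that maximum likelihood (a form of Tyler's estimator) lowers the value to 2. His average is infinite at $x=y$, and our upper bound is a bounded, hashable modification of it. Our main contribution is the lower bound, which says that no bounded kernel can recover any part of the gap between $\pi^2/4$ and 2 uniformly in $\rho$ and $T$. Raymaekers and Rousseeuw~\cite{RR} optimize the trade-off between robustness and efficiency within one family of kernels, the correlations of transformed data. The spatial sign correlation~\cite{DVF,DV} needs no moments, but its $v$ is unbounded in $\rho$. We know of no earlier variance bound which holds for all bounded kernels and exceeds the information bound.

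We begin with some examples.

\section{Examples Based on $t$-Distribution}\label{sec_examples}

Let $\sigma=1$. The $t$-distribution with $\nu$ degrees of freedom has $\P(T>t)=(1+t^2/\nu)^{-\nu/2}$. The formulas of~\cite{LZ} give $v=(\nu-2)/(\nu-4)$ for the cosine. For GMM they give
\begin{align}\notag
\lim_{\rho\to1}v=\frac{\pi(\pi-2)}{4}\,\frac{\E T^2}{(\E T)^2}.
\end{align}
The maximum likelihood estimator, with $\nu$ known and the scale unknown, has $v=(\nu+4)/(\nu+2)$. Table~\ref{tab} evaluates these expressions.

\begin{table}[h]
\centering
\begin{tabular}{lccccccc}
\toprule
$\nu$ & 1 & 2 & 2.5 & 3 & 5 & 8 & $\infty$\\
\midrule
Cosine & -- & -- & -- & -- & 3.00 & 1.50 & 1.00\\
GMM ($\rho\to1$) & -- & -- & 2.50 & 1.79 & 1.34 & 1.24 & 1.14\\
Maximum likelihood & 1.67 & 1.50 & 1.44 & 1.40 & 1.29 & 1.20 & 1.00\\
Tyler & 2 & 2 & 2 & 2 & 2 & 2 & 2\\
\bottomrule
\end{tabular}
\caption{The factor $v$ in the limiting normal distribution. A dash means that the moment condition fails.}\label{tab}
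\end{table}

It is easy to remove the dependence on $T$ by using only the directions of the pairs $(x_i,y_i)$. For the two simplest kernels of this type, one finds (compare~\cite{DVF})
\begin{align}\notag
\frac1n\sum_{i=1}^n\sgn(x_iy_i):\ \ v=\frac{\pi^2/4-(\sin^{-1}\rho)^2}{1-\rho^2},\qquad\quad
\frac1n\sum_{i=1}^n\frac{2x_iy_i}{x_i^2+y_i^2}:\ \ v=1+\frac1{\sqrt{1-\rho^2}}.
\end{align}
Thus the cosine and GMM fail for heavy tails, and these two kernels fail for highly similar vectors. The last kernel does have $v=2$ at $\rho=0$. A lower bound above 2 therefore cannot hold at every $\rho$, and our proof works by linking different values of $\rho$.

\section{Lower Bounds Based on Elliptical Distributions}\label{sec_lower}

Throughout, the data follow (\ref{eqn_model}) with $-1<\rho<1$, and $\sigma=1$ unless stated otherwise. We use the following notation.
\begin{itemize}
\item A \emph{kernel} is a symmetric Borel function $K_n:\R^n\times\R^n\to[-1,1]$ whose Gram matrices are all positive semidefinite. A \emph{similarity} is a sequence $(K_n)_{n\ge1}$ of kernels.
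\item Given the distribution of $T$, a similarity is \emph{convergent} if $f(\rho)=\lim_n\E_\rho K_n(x,y)$ exists for all $\rho$ and is not constant. Both $K_n$ and $f$ may depend on the distribution of $T$.
\item We put
\begin{align}\label{eqn_v}
s(\rho)=\limsup_{n\to\infty}\sqrt{n\Var_\rho K_n(x,y)},\qquad v(\rho)=\left\{\frac{s(\rho)}{(1-\rho^2)f'(\rho)}\right\}^2 .
\end{align}
Then $v(\rho)(1-\rho^2)^2/n$ is the delta-method variance of $\hat\rho=f^{-1}(K_n)$, as in~\cite[Section 4]{LZ}. We set $v(\rho)=\infty$ if the similarity is not convergent, or if $f'(\rho)$ vanishes or does not exist.
\item $z=\tanh^{-1}\rho$ and $u=\log|(X+Y)/(X-Y)|$. With $\vartheta$ a uniform angle, we may write $X+Y=T\sqrt{2+2\rho}\cos\vartheta$ and $X-Y=T\sqrt{2-2\rho}\sin\vartheta$. Hence $\xi=u-z=\log|\cot\vartheta|$ is independent of $T$ and has density $\pi^{-1}\sech\xi$~\cite{Fisher,Archakov}. We have $\E\xi^2=\pi^2/4$ and $\E\tanh^2\xi=1/2$.
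\end{itemize}

The lower bounds are proved for \emph{Gaussian scale mixtures}, in which $T=S\sqrt{\chi_2^2}$ with $S>0$ independent of $\chi^2_2$. In this case $f$ is a power series with nonnegative coefficients of sum at most 1 (Lemma~\ref{lem_series}). So $f$ extends continuously to $[-1,1]$, and $f'>0$ on $(0,1)$. Let $g$ be the density of $\log T$, and define
\begin{align}\notag
\eta_T(M)=\sup_{|c|\le M}\left\{\int\Big(\frac{g(\ell+c)}{g(\ell)}-1\Big)^2g(\ell)\,d\ell\right\}^{1/2}.
\end{align}
This is small when the magnitudes of the data are widely spread.

\vspace{0.1in}

Theorem~\ref{thm_lower} is our main result.

\begin{theorem}\label{thm_lower}\textbf{(Lower Bound)}\hspace{0.2in}
For every $\eps\in(0,1)$ there are positive constants $M,\eta_0,C,\gamma$, depending only on $\eps$, with the following property. If the data follow a Gaussian scale mixture with $\eta_T(M)\le\eta_0$, then every convergent similarity satisfies:
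\begin{itemize}
\item $\displaystyle\limsup_{\rho\to1}v(\rho)\ge(\pi/2-\eps)^2$.
\item If $0<\rho_0<1$ and $v(\rho)\le(\pi/2-\eps)^2$ for all $\rho\in(0,\rho_0]$, then $f(1/2)-f(0)\le C(1-\rho_0)^\gamma$.
\item The standard deviation obeys the integrated bound
\begin{align}\label{eqn_integrated}
\int_{-1}^1\frac{s(\rho)}{1-\rho^2}\,d\rho\ \ge\ \Big(\frac\pi2-\eps\Big)\{f(1)-f(-1)\}.
\end{align}
\end{itemize}
The same statements hold for each fixed $n$, with $f=\E_\rho K_n$ (assumed nonconstant) and $s^2=n\Var_\rho K_n$. The condition $\eta_T(M)\le\eta_0$ holds for the $t$-distribution when $\nu$ is small enough. It also holds when $\log S\sim N(0,\lambda^2)$ with $\lambda$ large enough, in which case all moments of $T$ are finite.
\end{theorem}

When $f'>0$, inequality (\ref{eqn_integrated}) says that the average of $\sqrt{v}$ with respect to $df$ is at least $\pi/2-\eps$. The loss is therefore visible on average over the range of values of the kernel, and not only in the limit $\rho\to1$. For Tyler's estimator this average is $\sqrt2$.

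The idea of the proof is as follows. Take two correlations $0\le\rho<\rho'$, and draw each pair $(x_i,y_i)$ with correlation $\rho'$ with probability $t$, and with correlation $\rho$ otherwise. Positive definiteness makes the derivative of $\E K_n$ a convex function of $t$. By the trapezoid rule, the change of $\E K_n$ from $t=0$ to $t=1$ is at most the average of the two endpoint derivatives. Each of these is the covariance of $K_n$ with a sum of likelihood ratios. We add up these inequalities over pairs of correlations, with weight $1/\sinh h$ for a pair at distance $h$ on the $z$ scale. With this weight, the angular parts of the likelihood ratios combine to $\xi$, and the Cauchy--Schwarz inequality finishes the proof.

\vspace{0.1in}

Theorem~\ref{thm_t} shows that some loss occurs at every $t$-distribution, however close to Gaussian. Call a similarity \emph{scale invariant} if $K_n(cx,cy)=K_n(x,y)$ for all $c>0$. The cosine and GMM are examples.

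\begin{theorem}\label{thm_t}\textbf{(No Efficient Kernel)}\hspace{0.2in}
For each $0<\nu<\infty$ there is $\gamma_\nu>0$ such that, under the $t$-distribution with $\nu$ degrees of freedom, every convergent scale-invariant similarity satisfies
\begin{align}\notag
\limsup_{\rho\to1}v(\rho)\ \ge\ \frac{\nu+4}{\nu+2}+\gamma_\nu .
\end{align}
\end{theorem}

The Gaussian case $\nu=\infty$ must be excluded, since there the cosine is efficient for all $\rho$.

\section{Minimax Estimation of $\rho$}

We now construct kernels which match Theorem~\ref{thm_lower}. For $0<\beta\le1/4$, let
\begin{align}\label{eqn_K}
K_{n,\beta}(x,y)=\frac1n\sum_{i=1}^n\frac{|x_i+y_i|^\beta-|x_i-y_i|^\beta}{(|x_i|+|y_i|)^\beta},
\end{align}
where a term with $x_i=y_i=0$ equals 1. This is a coordinatewise relative of GMM. Indeed, $(1-g_n)/(1+g_n)=\|x-y\|_1/(\|x\|_1+\|y\|_1)$, so a term with $x_iy_i>0$ equals $1-\{(1-g_1)/(1+g_1)\}^\beta$ with $g_1=g_1(x_i,y_i)$. As $\beta\to0$, $K_{n,\beta}/\beta$ tends to the average studied in~\cite{Archakov}.

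To allow $\sigma\ne1$, we standardize each vector first, as in the two-stage estimators of~\cite{DV,Archakov}. Let $\med(x)$ be the $\lceil n/2\rceil$-th smallest of $|x_1|,\dots,|x_n|$, replaced by 1 if it is zero, and put
\begin{align}\notag
\widetilde K_{n,\beta}(x,y)=K_{n,\beta}\big(x/\med(x),\,y/\med(y)\big).
\end{align}

\begin{theorem}\label{thm_upper}\textbf{(Matching Kernel)}\hspace{0.2in}
Let $0<\beta\le1/4$, and let $T$ be any positive random variable.
\begin{itemize}
\item $K_{n,\beta}$ and $\widetilde K_{n,\beta}$ are kernels with unit diagonal. For each of them there is a one-bit hash with collision probability $(1+K)/2$.
\item If $\sigma=1$, then $K_{n,\beta}$ is convergent, its functions $f=f_\beta$ and $v=v_\beta$ do not depend on $T$, and $f_\beta'>0$. With an absolute constant $C$,
\begin{align}\notag
n^{1/2}\big(f_\beta^{-1}(K_{n,\beta})-\rho\big)\overset{D}{\longrightarrow}N\big(0,\,v_\beta(\rho)(1-\rho^2)^2\big),\qquad \sup_{-1<\rho<1}v_\beta(\rho)\le\frac{\pi^2}4+C\beta .
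\end{align}
\item For every $\sigma>0$, the preceding statement holds for $\widetilde K_{n,\beta}$, with the same $f_\beta$ and $v_\beta$.
\end{itemize}
\end{theorem}

Letting $\eps\to0$ in Theorem~\ref{thm_lower} and $\beta\to0$ in Theorem~\ref{thm_upper}, we obtain the minimax constant.

\begin{corollary}
Equation (\ref{eqn_main}) holds, with the infimum taken over all similarities. It remains true if the supremum over $T$ is restricted to the $t$-distributions with $\nu>0$, or to distributions with all moments finite.
\end{corollary}

The supremum in (\ref{eqn_main}) includes correlations close to 1, which are the ones that matter in near neighbor search. Theorem~\ref{thm_range} shows that the answer changes on a restricted range.

\begin{theorem}\label{thm_range}\textbf{(Restricted Range)}\hspace{0.2in}
Let $\sigma=1$. For every $\rho_0\in(0,1)$ and $\eps>0$, there is a similarity with $v(\rho)\le2+\eps$ for all $T$ and all $\rho\in[0,\rho_0]$.
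\end{theorem}

Such a kernel has a cost. Fix $\eps$ with $2+\eps<\pi^2/4$. By the second statement of Theorem~\ref{thm_lower}, for suitable $T$ its limiting values at $\rho=0$ and $\rho=1/2$ differ by at most $C(1-\rho_0)^\gamma$. So the kernel becomes flat at moderate correlations as $\rho_0\to1$.

\section{Concluding Remarks}

GMM lowers the moment requirement of the cosine from four to two. We have seen that a hashable kernel can dispense with moments altogether and keep $v$ uniformly bounded. The best uniform bound for bounded kernels is $\pi^2/4$, which corresponds to an efficiency of $8/\pi^2\approx81\%$ relative to Tyler's estimator.

This is a worst-case statement. Table~\ref{tab} shows that GMM can have $v$ well below $\pi^2/4$ for moderate tails. Also, a small $\beta$ makes $f_\beta$ flatter, so that more hashes are needed. Two questions remain open. First, our $\gamma_\nu$ is very small, and we have not determined the optimal constant at a fixed $t$-distribution. Second, our lower bounds concern variances, as the Cram\'er--Rao inequality does. They apply to the variance of a limiting distribution when $n(K_n-\E K_n)^2$ is uniformly integrable, and we do not know whether this condition can be dropped.

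\begin{thebibliography}{99}

\bibitem{Archakov}
I.~Archakov. A robust similarity estimator. Technical report, arXiv:2601.12198, 2026.

\bibitem{Barankin}
E.~W. Barankin. Locally best unbiased estimates. {\em Ann. Math. Statist.}, 20:477--501, 1949.

\bibitem{Charikar}
M.~S. Charikar. Similarity estimation techniques from rounding algorithms. In {\em STOC}, pages 380--388, 2002.

\bibitem{DV}
A.~D\"urre and D.~Vogel. Asymptotics of the two-stage spatial sign correlation. {\em J. Multivariate Anal.}, 144:54--67, 2016.

\bibitem{DVF}
A.~D\"urre, D.~Vogel, and R.~Fried. Spatial sign correlation. {\em J. Multivariate Anal.}, 135:89--105, 2015.

\bibitem{Fisher}
R.~A. Fisher. The genesis of twins. {\em Genetics}, 4:489--499, 1919.

\bibitem{JV}
Y.~Jiao and J.-P. Vert. The Kendall and Mallows kernels for permutations. In {\em ICML}, 2015.

\bibitem{Li}
P.~Li. Linearized GMM kernels and normalized random Fourier features. Technical report, arXiv:1605.05721, 2016.

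\bibitem{LZ}
P.~Li and C.-H. Zhang. Theory of the GMM kernel. Technical report, arXiv:1608.00550, 2016.

\bibitem{Rahimi}
A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In {\em NIPS}, 2007.

\bibitem{RR}
J.~Raymaekers and P.~J. Rousseeuw. Fast robust correlation for high-dimensional data. {\em Technometrics}, 63:184--198, 2021.

\bibitem{Schoenberg}
I.~J. Schoenberg. Positive definite functions on spheres. {\em Duke Math. J.}, 9:96--108, 1942.

\bibitem{Tyler}
D.~E. Tyler. A distribution-free $M$-estimator of multivariate scatter. {\em Ann. Statist.}, 15:234--251, 1987.

\bibitem{VW}
A.~W. van der Vaart and J.~A. Wellner. {\em Weak Convergence and Empirical Processes}. Springer, New York, 1996.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm_lower}}

Fix a Gaussian scale mixture. Let $F_n(\rho_1,\dots,\rho_n)$ be the expectation of $K_n(x,y)$ when the pairs $(x_i,y_i)$ are independent and the $i$-th pair has correlation $\rho_i$. Positive definiteness enters only through the following lemma, which is a version of the classical argument of Schoenberg~\cite{Schoenberg}.

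\begin{lemma}\label{lem_series}
$F_n(\rho_1,\dots,\rho_n)=\sum_{k_1,\dots,k_n\ge0}c_k\prod_i\rho_i^{k_i}$, with $c_k\ge0$ and $\sum_kc_k\le1$.
\end{lemma}

\begin{proof}
Given the scales $S_1,\dots,S_n$, the function $K_n((S_ix_i)_i,(S_iy_i)_i)$ is again a kernel. It is therefore enough to treat Gaussian data and then average over the scales. Let $h_k$ be the orthonormal product Hermite polynomials, and let $Z_1,Z_2,\dots$ be iid $N(0,I_n)$. By Mehler's formula, the density of $(x,y)$ with respect to the law of $(Z_1,Z_2)$ is $\sum_k(\prod_i\rho_i^{k_i})h_k(x)h_k(y)$, with convergence in $L^2$. This gives the expansion, with $c_k=\E[K_n(Z_1,Z_2)h_k(Z_1)h_k(Z_2)]$. For every $N$,
\[
0\le\E\sum_{a,b=1}^NK_n(Z_a,Z_b)h_k(Z_a)h_k(Z_b)\le N+N(N-1)c_k,
\]
so $c_k\ge0$. Letting all $\rho_i\uparrow1$ gives $\sum_kc_k\le1$.
\end{proof}

Thus $f_n(\rho)=F_n(\rho,\dots,\rho)$ is a power series with nonnegative coefficients of sum at most 1. Every subsequence has a further subsequence along which all coefficients converge. It follows that $f$ is a series of the same kind, and that $f_n'\to f'$ on $(-1,1)$.

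From now on we use the parameter $z$. Write
\[
m_n(z)=f_n(\tanh z),\quad m(z)=f(\tanh z),\quad \bar s_n(z)=\sqrt{n\Var_zK_n},\quad \bar s(z)=s(\tanh z),
\]
so that $v=(\bar s/m')^2$. Define
\[
D_n(z,w)=\sum_{i=1}^n\big\{F_n(\tanh z,\dots,\tanh z,\underbrace{\tanh w}_{i\text{-th}},\tanh z,\dots,\tanh z)-m_n(z)\big\}.
\]

\begin{lemma}\label{lem_trap}
The following inequalities hold for $F_n$, and for any other power series with nonnegative summable coefficients in its place.
\begin{align}
&D_n(z,w)-D_n(w,z)\ge2\{m_n(w)-m_n(z)\}&&\text{if }|z|\le w,\label{eqn_trap}\\
&D_n(z,w)\ge0,\qquad -D_n(w,z)\ge m_n(w)-m_n(z)&&\text{if }0\le z\le w.\label{eqn_sign}
\end{align}
\end{lemma}

\begin{proof}
By linearity it suffices to take $F_n=\prod_i\rho_i^{k_i}$. Put $A_i=(\tanh w)^{k_i}$ and $B_i=(\tanh z)^{k_i}$, so that $|B_i|\le A_i$ and
\[
D_n(z,w)=\sum_i(A_i-B_i)\prod_{j\ne i}B_j,\qquad -D_n(w,z)=\sum_i(A_i-B_i)\prod_{j\ne i}A_j .
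\]
The polynomial $\varphi(t)=\prod_i\{(A_i+B_i)/2+t(A_i-B_i)/2\}$ has nonnegative coefficients. Inequality (\ref{eqn_trap}) is equivalent to $\varphi'(-1)+\varphi'(1)\ge\varphi(1)-\varphi(-1)$. For the monomial $t^d$, this reads $0\ge0$ if $d$ is even and $2d\ge2$ if $d$ is odd. This proves (\ref{eqn_trap}). If $z\ge0$, then $0\le B_i\le A_i$, and (\ref{eqn_sign}) follows by writing $\prod_iA_i-\prod_iB_i$ as a telescoping sum.
\end{proof}

Let $\delta>0$, let $J\ge1$ be an integer, and let $a_1,\dots,a_J\ge0$ satisfy $2\delta\sum_jja_j=1$. With $p_z$ the density of $(X,Y)$, define
\[
L_n(z)=\sum_{j=1}^Ja_j\{D_n(z,z+j\delta)-D_n(z,z-j\delta)\},\qquad
H_z=\sum_{j=1}^Ja_j\frac{p_{z+j\delta}-p_{z-j\delta}}{p_z}.
\]
We have $\E_zH_z=0$ and $D_n(z,w)=\E_z[K_n\sum_i\{(p_w/p_z)(x_i,y_i)-1\}]$. Hence, with $\|\cdot\|$ the norm of $L^2(p_z)$,
\begin{align}\label{eqn_CS}
L_n(z)=\Cov_z\Big(K_n,\sum_{i=1}^nH_z(x_i,y_i)\Big)\le\bar s_n(z)\,\|H_z\|.
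\end{align}
The use of linear combinations of likelihood ratios in variance bounds goes back to Barankin~\cite{Barankin}. Here they are taken one observation at a time, so $L_n$ is not determined by $m_n$. The next lemma bounds it from below on average.

\begin{lemma}\label{lem_sum}
Let $z_0\ge0$, $z_l=z_0+l\delta$, $\omega_l=(l-J)_+$, and $G_N=\sum_{l=0}^N\omega_lm'(z_l)$. Then $0<G_N\le Ne^{2\delta}/\delta$ for $N>J$. If $\theta>0$ and
\begin{align}\label{eqn_hyp}
\limsup_{n\to\infty}L_n(z_l)\le\theta\,m'(z_l)
\end{align}
for $J<l\le N$, then $G_{N-J}\le\theta e^{2\delta}G_N$. If (\ref{eqn_hyp}) holds for all $l>J$, then $\theta\ge e^{-2\delta}$.
\end{lemma}

\begin{proof}
We have $m'(z)=f'(\tanh z)\sech^2z$, and $f'$ is positive and nondecreasing on $(0,1)$. So $m'(z+t)\ge e^{-2t}m'(z)$ for $z,t\ge0$, and
\begin{align}\label{eqn_d}
d_l:=m(z_{l+1})-m(z_l)\ge\delta e^{-2\delta}m'(z_l).
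\end{align}
Since $\sum_ld_l\le1$, the bounds on $G_N$ follow.

Now take $(z,w)=(z_i,z_{i+j})$. Multiply (\ref{eqn_trap}) by $\omega_i$, multiply the second inequality of (\ref{eqn_sign}) by $\omega_{i+j}-\omega_i\ge0$, and add. This gives
\[
\omega_iD_n(z_i,z_{i+j})-\omega_{i+j}D_n(z_{i+j},z_i)\ge(\omega_i+\omega_{i+j})\{m_n(z_{i+j})-m_n(z_i)\}.
\]
Group the terms of $\sum_{l=0}^N\omega_lL_n(z_l)$ into such pairs. The remaining terms either have weight zero or are of the form $a_j\omega_lD_n(z_l,z_{l+j})$ with $l>N-j$. These are nonnegative by (\ref{eqn_sign}). Letting $n\to\infty$ and using (\ref{eqn_hyp}), we obtain
\[
\theta G_N\ge\sum_{j=1}^Ja_j\sum_{i=0}^{N-j}(\omega_i+\omega_{i+j})(d_i+\dots+d_{i+j-1}).
\]
All terms on the right are nonnegative. For $J<l\le N-J$, the coefficient of $d_l$ is
\[
\sum_ja_j\sum_{i=l-j+1}^{l+j}\omega_i\ \ge\ \sum_ja_j\sum_{i=l-j+1}^{l+j}(i-J)\ \ge\ \omega_l\sum_j2ja_j=\omega_l/\delta .
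\]
By (\ref{eqn_d}), $\theta G_N\ge e^{-2\delta}G_{N-J}$. If this held for all $N$ with $\theta e^{2\delta}<1$, then $G_N$ would grow exponentially, contradicting $G_N\le Ne^{2\delta}/\delta$.
\end{proof}

We now choose the weights.

\begin{lemma}\label{lem_H}
Let $M=J\delta$, $\kappa=\delta\sum_{j=1}^Jj\delta/\sinh(j\delta)$, and $a_j=\delta/\{2\kappa\sinh(j\delta)\}$. Then $2\delta\sum_jja_j=1$, and for all $z\in\R$,
\[
\|H_z\|\le\frac{\pi}{2\kappa}+\frac{e^M}{\delta}\,\eta_T(M).
\]
\end{lemma}

\begin{proof}
The first claim is the definition of $\kappa$. At the point $(X,Y)$,
\begin{align}\label{eqn_density}
p_z=\frac{g(\frac12\log Q_z)}{2\pi\sqrt{1-\rho^2}\,Q_z},\qquad
Q_z=\frac{(X+Y)^2}{2(1+\rho)}+\frac{(X-Y)^2}{2(1-\rho)}=\frac{|X^2-Y^2|\cosh(u-z)}{\sqrt{1-\rho^2}}.
\end{align}
Since $|\frac{d}{dz}\log(1\pm\rho)|\le2$, we have $|\partial_z\log Q_z|\le2$. Under $p_z$, the variable $\ell=\frac12\log Q_z=\log T$ is independent of $\xi=u-z$, and
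\[
\frac{p_{z+h}}{p_z}=R_h\,\frac{g(\ell+c)}{g(\ell)},\qquad R_h=\frac{\cosh\xi}{\cosh(\xi-h)},\qquad c=\frac12\log\frac{Q_{z+h}}{Q_z}.
\]
Here $c$ is a function of $\xi$ with $|c|\le|h|$, and $R_h\le e^{|h|}$. Conditioning on $\xi$ gives
\begin{align}\label{eqn_radial}
\|p_{z+h}/p_z-R_h\|\le e^M\eta_T(M)\qquad\text{for }|h|\le M.
\end{align}
For the angular part, we use the identity
\[
\frac{R_h-R_{-h}}{2\sinh h}=\frac{\sinh2\xi}{\cosh2\xi+\cosh2h}=\frac{\tanh(h+\xi)-\tanh(h-\xi)}{2}.
\]
As a function of $h>0$, this has the sign of $\xi$, decreases in absolute value, and has integral $\xi$. Its right-endpoint Riemann sums are therefore at most $|\xi|$ in absolute value, so
\[
\Big|\sum_ja_j(R_{j\delta}-R_{-j\delta})\Big|\le|\xi|/\kappa .
\]
The lemma follows from $\|\xi\|=\pi/2$, (\ref{eqn_radial}), and $2\sum_ja_j\le1/\delta$.
\end{proof}

As $\delta\to0$ and $J\delta\to\infty$, we have $\kappa\to\int_0^\infty h/\sinh h\,dh=\pi^2/4$, and so $\pi/(2\kappa)\to2/\pi$. Given $\eps$, we can thus fix $\delta$, $J$, $M=J\delta$, and then $\eta_0>0$, such that
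\begin{align}\notag
C_0:=\frac\pi{2\kappa}+\frac{e^M\eta_0}{\delta}\qquad\text{satisfies}\qquad q:=e^{2\delta}C_0\Big(\frac\pi2-\eps\Big)<1 .
\end{align}
Assume $\eta_T(M)\le\eta_0$. By (\ref{eqn_CS}) and Lemma~\ref{lem_H},
\begin{align}\label{eqn_L}
L_n(z)\le C_0\,\bar s_n(z)\qquad\text{for all }z\text{ and }n.
\end{align}

\noindent\textbf{First statement.} Suppose that $v\le(\pi/2-\eps)^2$ for all $z\ge z_0$, for some $z_0\ge0$. By (\ref{eqn_L}), condition (\ref{eqn_hyp}) holds for all $l>J$ with $\theta=C_0(\pi/2-\eps)<e^{-2\delta}$. This contradicts Lemma~\ref{lem_sum}.

\vspace{0.1in}

\noindent\textbf{Second statement.} Take $z_0=0$ and $N=\lfloor\delta^{-1}\tanh^{-1}\rho_0\rfloor$. Fix $l_0>J$, depending only on $\eps$, with $\tanh z_{l_0}\ge1/2$. If $N<l_0$, then $1-\rho_0$ is bounded below and the claim holds for large $C$. Otherwise, repeated use of Lemma~\ref{lem_sum} gives
\[
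m'(z_{l_0})\le G_{l_0}\le q^{\lfloor(N-l_0)/J\rfloor}\,Ne^{2\delta}/\delta .
\]
The right side decays exponentially in $N$, and $e^{-2\delta(N+1)}\le1-\rho_0$. Finally, $f(1/2)-f(0)\le f'(\tanh z_{l_0})=m'(z_{l_0})\cosh^2z_{l_0}$. The claim follows.

\vspace{0.1in}

\noindent\textbf{Third statement.} Keep only the monomials of odd total degree in $F_n$, and mark the resulting quantities by a superscript $o$. Then $m_n^o$ is the odd part of $m_n$ and is nondecreasing. Moreover,
\[
D_n^o(-z,-w)=-D_n^o(z,w),\qquad L_n^o(z)=\{L_n(z)+L_n(-z)\}/2 .
\]
For the odd part, (\ref{eqn_trap}) holds for \emph{all} $z\le w$. Indeed, if $z+w\ge0$ it is Lemma~\ref{lem_trap}, and otherwise it is Lemma~\ref{lem_trap} applied to $(-w,-z)$.

Let $z_l=t+l\delta$ with $t\in[0,\delta)$ and $l\in\mathbb Z$, and let $N>J$. Group the terms of $\sum_{|l|\le N}L^o_n(z_l)$ into pairs as before. The terms left at the right end are $a_jD_n^o(z_l,z_{l+j})$ with $z_l\ge0$. Those at the left end are $-a_jD_n^o(z_l,z_{l-j})=a_jD_n^o(-z_l,-z_{l-j})$ with $z_l\le0$. All are nonnegative by (\ref{eqn_sign}). Hence
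\[
\sum_{|l|\le N}L_n^o(z_l)\ge\sum_j2a_j\sum_{i=-N}^{N-j}\{m_n^o(z_{i+j})-m_n^o(z_i)\}\ge\frac{m_n^o(z_{N-J})-m_n^o(z_{J-N})}{\delta}.
\]
Apply (\ref{eqn_L}), let $n\to\infty$, and then let $N\to\infty$. We obtain
\[
\frac{C_0}{2}\sum_{l\in\mathbb Z}\{\bar s(t+l\delta)+\bar s(-t-l\delta)\}\ge\frac{f(1)-f(-1)}\delta .
\]
Integration over $t\in[0,\delta)$ gives $C_0\int_\R\bar s(z)\,dz\ge f(1)-f(-1)$. This implies (\ref{eqn_integrated}), because $dz=d\rho/(1-\rho^2)$ and $1/C_0>\pi/2-\eps$.

For fixed $n$, the same proofs apply with the limits in $n$ omitted.

\vspace{0.1in}

\noindent\textbf{The two examples.} For the $t$-distribution, $g(\ell)=e^{2\ell}(1+e^{2\ell}/\nu)^{-1-\nu/2}$. With $\ell=\log T$ and $V=T^2/\nu$,
\[
\frac{g(\ell+c)}{g(\ell)}=e^{2c}\Big(\frac{1+V}{1+e^{2c}V}\Big)^{1+\nu/2}.
\]
For $\nu\le1$ and $|c|\le M$, this is at most $e^{5M}$. Since $\P(V>t)=(1+t)^{-\nu/2}$, we have $V\to\infty$ in probability as $\nu\to0$. So the ratio tends to 1 in probability, uniformly in $|c|\le M$, and $\eta_T(M)\to0$.

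Now let $\log S\sim N(0,\lambda^2)$. The $\chi^2$-divergence of $N(c,\lambda^2)$ from $N(0,\lambda^2)$ is $e^{c^2/\lambda^2}-1$, and adding the independent variable $\frac12\log\chi^2_2$ cannot increase it. Thus $\eta_T(M)^2\le e^{M^2/\lambda^2}-1\to0$ as $\lambda\to\infty$. \qed

\section{Proof of Theorem~\ref{thm_t}}

We keep the notation of Appendix A. By scale invariance, $m_n(z)$ is unchanged if the data are rescaled so that $\det AA^\top=1$. By (\ref{eqn_density}), the rescaled density is
\[
(2\pi)^{-1}\{1+|X^2-Y^2|\cosh(u-z)/\nu\}^{-1-\nu/2}.
\]
Its score in $z$, expressed in the original variables, is
\[
\psi_z=\frac{\nu+2}{2}\,\frac{Q_z}{\nu+Q_z}\tanh(u-z),\qquad|\psi_z|\le\frac{\nu+2}2 .
\]
Hence $m_n'(z)=\E_z[K_n\sum_i\psi_z(x_i,y_i)]$. Under $p_z$, the variable $Q_z/(\nu+Q_z)$ is Beta$(1,\nu/2)$ and independent of $u$. Therefore $I:=\|\psi_z\|^2=(\nu+2)/(\nu+4)$.

Define a function on $\R^2$ by
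\[
\Pi_n(\cdot)=\sum_{i=1}^n\big\{\E_z[K_n\mid(x_i,y_i)=\cdot\,]-m_n(z)\big\}.
\]
The variables $\E_z[K_n\mid x_i,y_i]-m_n(z)$ are projections of $K_n-m_n(z)$ onto mutually orthogonal subspaces. So their variances sum to at most $\Var_zK_n$, and $\|\Pi_n\|\le\bar s_n(z)$. We also have $\E_z[\Pi_n\psi_z]=m_n'(z)$ and $\E_z[\Pi_nH_z]=L_n(z)$. Consequently,
\[
\Pi_n=m_n'(z)\psi_z/I+r_n,\qquad\|r_n\|^2\le\bar s_n(z)^2-m_n'(z)^2/I .
\]

Put $h=\nu+4$, and choose $J$ so that $\delta=h/J\le1/10$. Take $a_J=1/(2h)$ and all other $a_j=0$. Then
\[
\E_z[\psi_zH_z]=\frac{\E_{z+h}\psi_z-\E_{z-h}\psi_z}{2h}\le\frac{\nu+2}{2h}=\frac I2 .
\]
Since $p_z=(2\pi)^{-1}\cosh z\,(1+Q_z/\nu)^{-1-\nu/2}$ and $|\partial_z\log Q_z|\le2$, we have $|\partial_z\log p_z|\le\nu+3$. So $|H_z|\le B:=e^{(\nu+3)h}$. For $z\ge0$, it follows that
\[
L_n(z)\le m_n'(z)/2+B\{\bar s_n(z)^2-m_n'(z)^2/I\}^{1/2}.
\]
Let $\gamma_\nu=(4B)^{-2}$, and suppose that $v\le1/I+\gamma_\nu$ for all $z\ge z_0$, for some $z_0\ge0$. As $m_n'\to m'$, condition (\ref{eqn_hyp}) holds for all $l>J$ with $\theta=3/4<e^{-1/5}\le e^{-2\delta}$. This contradicts Lemma~\ref{lem_sum}. \qed

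\section{Proof of Theorem~\ref{thm_upper}}

\noindent\textbf{Hashing.} When $x_iy_i\ne0$, the $i$-th term of (\ref{eqn_K}) equals
\[
\sgn(x_iy_i)\,\phi(\log|x_i/y_i|),\qquad\phi(t)=1-\{\tanh(|t|/2)\}^\beta .
\]
The term is 0 if exactly one of $x_i,y_i$ vanishes. On $[0,\infty)$, the function $\phi$ is convex and decreases from 1 to 0. Integration by parts gives P\'olya's representation $\phi(t)=\E(1-|t|/W)_+$, where $W$ has density $w\phi''(w)$ on $(0,\infty)$.

We apply random binning~\cite{Rahimi} on the logarithmic scale. Independently draw $W$, a uniform index $i$, a uniform $O\in[0,1]$, and fair signs $e_*$ and $e_j$, $j\in\mathbb Z$. Put
\[
b(x)=\sgn(x_i)\,e_{\lfloor O+W^{-1}\log|x_i|\rfloor}\ \text{ if }x_i\ne0,\qquad b(x)=e_*\ \text{ if }x_i=0.
\]
Given $W$, two logarithms at distance $t$ fall in the same bin with probability $(1-t/W)_+$. Hence $\E[b(x)b(y)]=K_{n,\beta}(x,y)$. This proves the first statement for $K_{n,\beta}$. For $\widetilde K_{n,\beta}$, use $b(x/\med(x))$.

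\vspace{0.1in}

\noindent\textbf{Equal scales.} Let $\Psi(t)=\sgn(t)(1-e^{-\beta|t|})$. Almost surely $K_{n,\beta}=n^{-1}\sum_i\Psi(z+\xi_i)$, where the $\xi_i$ are iid copies of $\xi$. So $m(z)=\E\Psi(z+\xi)$ and $\bar s(z)^2=\Var\Psi(z+\xi)$, and neither depends on $T$. Since $\Psi'(t)=\beta e^{-\beta|t|}$, we have
\[
e^{-\beta|t|}\le\Psi'(z+t)/\Psi'(z)\le e^{\beta|t|}.
\]
It follows that $m'(z)\ge\Psi'(z)\,\E e^{-\beta|\xi|}>0$ and $|\Psi(z+\xi)-\Psi(z)|\le\Psi'(z)|\xi|e^{\beta|\xi|}$. Therefore
\[
v_\beta(\rho)\le\frac{\E[\xi^2e^{2\beta|\xi|}]}{(\E e^{-\beta|\xi|})^2}\qquad\text{for all }\rho .
\]
The density of $\xi$ is at most $e^{-|\xi|}$, so the right side is continuously differentiable in $\beta\in[0,1/4]$. At $\beta=0$ it equals $\pi^2/4$. This proves the bound on $v_\beta$. Asymptotic normality follows from the central limit theorem and the delta method.

\vspace{0.1in}

\noindent\textbf{Unequal scales.} The distribution of $\widetilde K_{n,\beta}$ does not depend on $\sigma$. So we may take $\sigma=1$, and it suffices to show that $n^{1/2}(\widetilde K_{n,\beta}-K_{n,\beta})\to0$ in $L^2$. Constants below may depend on $\beta$, $\rho$ and the distribution of $T$. Let
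\[
\Gamma_n(c)=\frac1n\sum_{i=1}^n\sgn(x_iy_i)\,\phi(\log|x_i/y_i|-c),\qquad\Gamma(c)=\E\Gamma_n(c),\qquad\hat c=\log\frac{\med(x)}{\med(y)}.
\]
Then $K_{n,\beta}=\Gamma_n(0)$ and $\widetilde K_{n,\beta}=\Gamma_n(\hat c)$ almost surely.

Both $|X|$ and $|Y|$ are distributed as $T|\cos\vartheta|$. Let $\mu>0$ be a median of this continuous distribution. Since $\P(T>\mu)\ge1/2$, there are $\mu<t_1<t_2<\infty$ with $\P(t_1\le T\le t_2)>0$. On $(0,t_1)$, the density of $|X|$ is at least $2\P(t_1\le T\le t_2)/(\pi t_2)$. Hoeffding's inequality then gives $\P(|\hat c|>t)\le4e^{-c_1nt^2}$ for $0<t\le1$, with some $c_1>0$. Hence $\hat c\to0$ in probability, and $\E\min(\hat c^4,1)=O(n^{-2})$.

The ratio $X/Y$ is Cauchy with location $\rho$ and scale $\sqrt{1-\rho^2}$. Thus
\[
\Gamma(c)=\frac{\sqrt{1-\rho^2}}{2\pi}\int\phi(t)\Big\{\frac1{\cosh(t+c)-\rho}-\frac1{\cosh(t+c)+\rho}\Big\}dt .
\]
This function is even and bounded, and it has a bounded second derivative. So $|\Gamma(c)-\Gamma(0)|\le C_1\min(c^2,1)$, and $n^{1/2}\{\Gamma(\hat c)-\Gamma(0)\}\to0$ in $L^2$.

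It remains to treat $\Delta_n=n^{1/2}(\Gamma_n-\Gamma)$. The functions $\sgn(XY)\,1\{\log|X/Y|\in\mathcal I\}$, with $\mathcal I$ an interval, form a bounded VC-subgraph class. The empirical process $\mathbb G_n(\mathcal I)$ of such a class is asymptotically equicontinuous in the $L^2$ metric, and its supremum is bounded in $L^4$ uniformly in $n$~\cite[Theorems 2.5.2, 2.6.7 and 2.14.1]{VW}. With the intervals $\mathcal I_t=\{\phi>t\}$, we have $\Delta_n(c)=\int_0^1\mathbb G_n(\mathcal I_t+c)\,dt$. Since $\log|X/Y|$ has a bounded density, shifting an interval by $c$ changes the corresponding function by $O(|c|^{1/2})$ in $L^2$, uniformly over intervals. Therefore $\Delta_n(\hat c)-\Delta_n(0)\to0$ in probability, and hence in $L^2$. \qed

\section{Proof of Theorem~\ref{thm_range}}

We first find a kernel which is efficient at one correlation, and then patch finitely many such kernels together.

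Let $\tau(a,b)=2ab/(a^2+b^2)=\int_0^\infty2ab\,e^{-ta^2}e^{-tb^2}dt$, with $\tau(0,0)=0$. This function is positive definite, $|\tau|\le1$, and $\tau(X,Y)=\tanh u$. Let $Z=\tanh^{-1}\rho_0$. For $\zeta\in[0,Z]$ and $r=\tanh\zeta$, the function
\[
k_\zeta=\frac{\tau}{1-r\tau}=\sum_{d\ge0}r^d\tau^{d+1}
\]
is bounded and positive definite. It satisfies $(1-r^2)k_\zeta(X,Y)=r+\tanh(u-\zeta)$, so its distribution does not depend on $T$. The mean $\mu_\zeta(z)=\E_zk_\zeta$ has a positive derivative, and
\[
\frac{\sd_z(k_\zeta)}{\mu_\zeta'(z)}=\frac{\sd\{\tanh(\xi+z-\zeta)\}}{\E\sech^2(\xi+z-\zeta)}.
\]
This is a continuous function of $z-\zeta$, equal to $\sqrt2$ at 0. Choose a grid $\zeta_j=jZ/N$, $0\le j\le N$, so fine that this ratio is at most $\sqrt{2+\eps/2}$ whenever $|z-\zeta|\le2Z/N$. Write $k_j$ and $\mu_j$ for $k_{\zeta_j}$ and $\mu_{\zeta_j}$.

Choose $\Lambda>0$ so large that $\Lambda\mu_j'>\mu_{j-1}'$ on $[0,Z]$ for $1\le j\le N$. Define $E_j(z)=b_j+\Lambda^j\mu_j(z)$, where $b_0=0$ and the other constants are determined by $E_j(\zeta_j)=E_{j-1}(\zeta_j)$. The difference $E_j-E_{j-1}$ is strictly increasing on $[0,Z]$ and vanishes at $\zeta_j$. By compactness, there is $\alpha>0$ such that
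\begin{align}\label{eqn_gap}
E_i(z)\le E_j(z)-\alpha\qquad\text{whenever }z\in[\zeta_j,\zeta_{j+1}]\text{ and }|i-j|\ge2 .
\end{align}
For $\lambda>0$, set
\[
K_n(x,y)=\frac1{C_\lambda}\sum_{j=0}^N\exp\Big\{\lambda b_j+\frac{\lambda\Lambda^j}n\sum_{i=1}^nk_j(x_i,y_i)\Big\},
\]
where $C_\lambda$ does not depend on $n$ and is chosen so that $K_n\le1$. Sums and exponentials of positive definite functions are positive definite, so $K_n$ is a kernel. It is a fixed smooth function of finitely many averages of bounded iid variables. A Taylor expansion therefore gives the limits of $\E K_n$ and $n\Var K_n$, and
\[
\sqrt{v}=\sd_z\Big(\sum_iw_i\frac{k_i}{\mu_i'(z)}\Big)\le\sum_iw_i\frac{\sd_z(k_i)}{\mu_i'(z)},\qquad
w_i=\frac{E_i'(z)e^{\lambda E_i(z)}}{\sum_lE_l'(z)e^{\lambda E_l(z)}}.
\]
Let $z\in[\zeta_j,\zeta_{j+1}]$. The ratios with $|i-j|\le1$ are at most $\sqrt{2+\eps/2}$. The other ratios are bounded, and by (\ref{eqn_gap}) their total weight is $O(e^{-\lambda\alpha})$, uniformly in $z$. For large $\lambda$, we conclude that $v\le2+\eps$ for all $z\in[0,Z]$. \qed

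\end{document}
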